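\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{goal}[theorem]{Goal}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Lit}{Lit}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cons}{Cons}

\title{Online Learning with an ERM Oracle: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assos, Attias, Dagan, Daskalakis and Fishelson showed that an oracle for finding consistent hypotheses is enough for realizable online classification. For a class of threshold dimension $m$ and Littlestone dimension $d$, their theorem gives $\min(O(4^m),e^{O(d)})$ mistakes for an improper learner, and regret $\widetilde O(T^{(2m+2)/(2m+3)})$ for a randomized proper learner. Kozachinskiy and Steifer later found an elementary proof of the bound in $d$, with $O(256^d)$ mistakes.

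We give a short, self-contained proof of all three bounds. The bound $O(4^m)$ comes from a decision tree that gains one node per mistake and has depth at most $2m$. The other two come from a single induction that cuts a list of hypotheses in two. The proof also improves the proper rate and gives $O(d^3\,3^d)$ mistakes, which matches the known lower bound of $3^d$ up to the polynomial factor.
\end{abstract}

\section{Introduction}

When examples are drawn independently from a distribution, a learner can simply output a hypothesis that fits the data best. This is Empirical Risk Minimization (ERM). When an adversary presents the examples one at a time, that rule can fail even on very simple classes. Littlestone's Standard Optimal Algorithm~\cite{Lit88} attains the best possible mistake bound in this online setting, but it has to compute the Littlestone dimensions of subclasses, which asks much more of the learner than fitting data.

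Assos, Attias, Dagan, Daskalakis and Fishelson~\cite[Theorem~3.3]{AADDF} proved that fitting data is nevertheless a sufficient primitive. Their theorem has three parts, listed in Table~\ref{tab}. They prove the bounds in the threshold dimension $m$ by combining multiplicative weights with an induction and a closure property of that dimension. Their bound in the Littlestone dimension $d$ passes through the fat-threshold dimension of a convex hull, the sequential fat-shattering dimension, and upper and lower estimates on sequential Rademacher complexity~\cite{RST,BDR}.

The simplest earlier proof that we know of is due to Kozachinskiy and Steifer~\cite{KS}, and it covers the improper bound in $d$ only. It uses a sixteen-fold recursion that inserts and deletes hypotheses. A case analysis on densities shows that the recursion maintains a lower bound on the dimension of every subset of the survivors. The same authors prove a lower bound of $3^d$ and ask for the optimal base. Further lower bounds and extensions to weaker oracles appear in~\cite{AHR25,AHR26}.

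\begin{goal}
Prove all three parts of the theorem directly from the definitions of the two dimensions.
\end{goal}

Two observations achieve this. The first is that the oracle's answers can be arranged in a decision tree, in which each hypothesis sends a point left or right according to its label. Every mistake adds a leaf. Along any branch the left turns form a threshold pattern, and so do the right turns. The depth is therefore at most $2m$, and there are fewer than $2\cdot4^m$ mistakes.

The second observation concerns the learner of~\cite{AADDF}. Take any sublist of its hypotheses and cut it after about two thirds. Some example is misclassified by about half of the hypotheses before the cut, and by none after it. This example separates two sublists, each about a third of the original. Repeating the step inside both builds a Littlestone tree, so there can be only about $3^d$ hypotheses. The same induction gives the proper bound.

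\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Setting & \cite{AADDF} & \cite{KS} & This paper\\
\hline
Improper, in terms of $m$ & $O(4^m)$ & -- & $O(4^m)$\\
Improper, in terms of $d$ & $e^{O(d)}$ & $O(256^d)$ & $O(4^d)$; \ $O(d^3 3^d)$ for known $d$\\
Proper, $T$ rounds & $\widetilde O\big(T^{\frac{2m+2}{2m+3}}\big)$ & -- & $O\big(T^{\frac{\kappa+1}{\kappa+2}}\log T\big)$\\
\hline
\end{tabular}
\caption{Bounds on both the regret and the number of calls to the consistent oracle, in the realizable setting. Here $\kappa=\min(d,2m)$. The entry $O(4^m)$ for~\cite{AADDF} is as stated there; the proof there carries an additional factor polynomial in $m$.}
\label{tab}
\end{table}

Several ingredients are borrowed. Algorithm~\ref{alg:phases} is the algorithm of~\cite{AADDF} with a different learning rate and phase length. Lemma~\ref{lem:weights} is a version of their Lemma~3.6 and of the averaging step in their Lemma~3.7, and we prove it by the calculation of Littlestone and Warmuth~\cite{LW}. The idea of raising the Littlestone dimension by separating old, wrong hypotheses from new, correct ones is from~\cite{KS}. The decision tree is an online counterpart of the Erd\H{o}s--Szekeres proof of Ramsey's theorem~\cite{ES} and of the type trees of stability theory~\cite{MS,MT,PST}. A related alternation of candidates and counterexamples appears in~\cite{FPST}, and a two-to-one split is used to compare primal and dual Littlestone dimensions in~\cite[Lemma~3.1]{HL}. To our knowledge, the decision-tree learner and the analysis by cutting are new.

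Our subject is the realizable theorem. The agnostic theorem of~\cite{AADDF} and its results on games are separate statements, which we do not reprove.

\section{Preliminaries}

\paragraph{Online learning.}
Fix a nonempty class $\cH\subseteq\{0,1\}^{\cX}$. In round $t$ an adversary presents an \emph{example} $(x_t,y_t)\in\cX\times\{0,1\}$. The stream is \emph{realizable} if some member of $\cH$ labels all its examples correctly. The regret of a learner is then its total loss. An \emph{improper} learner sees $x_t$, predicts a label, and loses $1$ if the prediction is wrong. A \emph{randomized proper} learner chooses a distribution $\mu_t$ on $\cH$ before seeing the example, and loses $\Pr_{h\sim\mu_t}[h(x_t)\ne y_t]$. Both see the example at the end of the round. Unless indicated by a subscript, constants in $O(\cdot)$ are absolute.

\paragraph{Dimensions.}
The \emph{threshold dimension} $\tr(\cH)$ is the largest $r$ for which there are $f_1,\dots,f_r\in\cH$ and $z_1,\dots,z_r\in\cX$ such that $f_a(z_b)=1$ exactly when $a\le b$. We call this a \emph{threshold pattern}.

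The \emph{Littlestone dimension} $\Lit(\cH)$ is the largest depth of a complete binary tree, with internal nodes labeled by points and their outgoing edges labeled $0$ and $1$, in which every root-to-leaf path agrees with some member of $\cH$. It is monotone under inclusion and nonnegative on nonempty classes. If two nonempty classes satisfy $f(x)\neq g(x)$ for some fixed $x$ and all $f\in\mathcal F$, $g\in\mathcal G$, then joining their trees under the root $x$ gives
\begin{equation}\label{eq:lit}
\Lit(\mathcal F\cup\mathcal G)\ \ge\ 1+\min\big(\Lit(\mathcal F),\Lit(\mathcal G)\big).
\end{equation}
Throughout, $m=\tr(\cH)$, $d=\Lit(\cH)$ and $\kappa=\min(d,2m)$.

\section{Online learning}

\begin{definition}[Oracles]
Given a finite realizable set $S$ of examples, the \emph{consistent oracle} returns an arbitrary hypothesis $\Cons(S)\in\cH$ that is correct on $S$. The \emph{value oracle} evaluates a hypothesis at a point.
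\end{definition}

Our learners reach $\cH$ only through these oracles, and they call $\Cons$ only on examples already seen.

\begin{theorem}[Realizable]\label{thm:main}
There are learners whose regret and number of calls to the consistent oracle are both bounded as follows, on every realizable stream.
\begin{enumerate}
\item[(i)] A deterministic improper learner, which needs to know neither dimension, achieves $O(\min(4^m,4^d))$.
\item[(ii)] A randomized proper learner, given the horizon $T$ and any integer $k\ge\kappa$, achieves $O\big(T^{\frac{k+1}{k+2}}\log(2T)\big)$.
\end{enumerate}
\end{theorem}

For $k=2m$ the exponent in (ii) is $\frac{2m+1}{2m+2}<\frac{2m+2}{2m+3}$. Thus Theorem~\ref{thm:main} gives every guarantee of~\cite[Theorem~3.3]{AADDF}, whose proper learner is likewise tuned using $T$ and $m$. Changing one parameter lowers the base in $d$.

\begin{corollary}\label{cor:three}
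For every $C>3$, a deterministic improper learner makes $O_C(C^d)$ mistakes without knowing $d$. If $d$ is known, $O((d+1)^3\,3^d)$ mistakes suffice.
\end{corollary}

Kozachinskiy and Steifer~\cite{KS} showed that no deterministic learner calling $\Cons$ only on past examples can guarantee fewer than $3^d$ mistakes on all classes of Littlestone dimension at most $d$. So the infimum of the achievable bases in their Open Problem~1 is $3$. We do not determine whether $O(3^d)$ itself is achievable.

\subsection{Algorithms}

The first learner works in phases and obtains one new hypothesis per phase. It gives the proper bound and the bound in $d$.

\begin{algorithm}[H]
\caption{\texttt{Phases} (after~\cite{AADDF})}\label{alg:phases}
\textbf{Parameters:} $\epsilon,\eta\in(0,1)$, with $\epsilon=1/2$ in the improper variant.

\smallskip
Start with $S=\emptyset$. In phase $j=1,2,\dots$:
\begin{enumerate}
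\item Let $h_j=\Cons(S)$, and give each of $h_1,\dots,h_j$ weight $1$.
\item Play rounds until $K_j=\big\lceil \ln(j+1)/(\eta^2\epsilon)\big\rceil$ of them have been \emph{bad}.
\begin{itemize}
\item \textbf{Proper:} play the normalized weights. The round is bad if the loss is at least $\epsilon$.
\item \textbf{Improper:} predict the weighted majority, with ties going to $1$. The round is bad if the prediction is wrong.
\end{itemize}
After each bad round, add its example to $S$, and multiply by $1-\eta$ the weight of every $h_i$ that errs on it.
\end{enumerate}
\end{algorithm}

The second learner has no weights and no parameters, and it gives the bound in $m$. It keeps a tree whose nodes are binary strings. The possible children of $s$ are $s0$ and $s1$, and each node $s$ holds a hypothesis $h_s$.

\begin{algorithm}[H]
\caption{\texttt{Tree}}\label{alg:tree}
Start with $S=\emptyset$ and only the root, which holds $\Cons(\emptyset)$. In each round, on receiving $x$:
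\begin{enumerate}
\item Walk down from the root. At node $s$, compute $b=h_s(x)$. If $sb$ exists, move there and repeat. Otherwise stop and predict $b$.
\item If the prediction is wrong, add the example to $S$ and create the node $sb$, holding $\Cons(S)$.
\end{enumerate}
\end{algorithm}

\subsection{Proof}

\paragraph{Chains.}
The threshold dimension enters both analyses in the same way. A \emph{chain of length $n$} consists of hypotheses $g_0,\dots,g_n\in\cH$ and examples $(x_1,y_1),\dots,(x_n,y_n)$ such that, for all $1\le i\le j\le n$,
\[
\text{(a)}\quad g_j(x_i)=y_i,
\qquad\qquad
\text{(b)}\quad g_{i-1}(x_j)\ne y_j\ \text{ if }\ y_i=y_j .
\]

\begin{lemma}\label{lem:chain}
Every chain has length at most $2m$.
\end{lemma}
\begin{proof}
Suppose the label $y$ occurs at positions $j_1<\dots<j_r$. Put $f_a=g_{j_a-1}$ and $z_a=x_{j_a}$ for $a\le r$, and $f_{r+1}=g_n$. Then $f_a(z_b)=y$ for $a>b$ by (a), and $f_a(z_b)=1-y$ for $a\le b$ by (b). If $y=0$, then $f_1,\dots,f_r$ and $z_1,\dots,z_r$ form a threshold pattern. If $y=1$, then $f_{r+1},\dots,f_2$ and $z_r,\dots,z_1$ do. So each label occurs at most $m$ times.
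\end{proof}

\paragraph{The size of the tree.}

\begin{lemma}\label{lem:tree}
Algorithm~\ref{alg:tree} makes fewer than $2\cdot4^m$ mistakes.
\end{lemma}
\begin{proof}
Consider a node $b_1\cdots b_n$. Let $g_i$ be the hypothesis at $b_1\cdots b_i$, with $g_0$ at the root. For $i\ge1$, let $(x_i,y_i)$ be the example that created $b_1\cdots b_i$. The wrong prediction on that example was $b_i$, so $b_i\ne y_i$.

Let $i\le j$. The example $(x_i,y_i)$ was in $S$ when $g_j$ was requested, which gives (a). The walk of $x_j$ computed the bits $b_1,\dots,b_j$, so $g_{i-1}(x_j)=b_i\neq y_i$, which gives (b). By Lemma~\ref{lem:chain}, $n\le2m$. Hence the tree has fewer than $2^{2m+1}$ nodes, and every mistake creates one.
\end{proof}

\paragraph{The number of phases.}
For either variant of Algorithm~\ref{alg:phases}, put
\[
\gamma=(1-\eta)^2\epsilon,\qquad c=1+1/\gamma .
\]

\begin{lemma}\label{lem:weights}
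Suppose that phase $j$ is complete, and let $L\subseteq\{1,\dots,j\}$. Some example stored in phase $j$ is misclassified by $h_i$ for at least $\gamma|L|$ indices $i\in L$.
\end{lemma}
\begin{proof}
In a bad round, at least an $\epsilon$ fraction of the weight errs, so the total weight is multiplied by at most $1-\eta\epsilon\le e^{-\eta\epsilon}$. Suppose $h_i$, with $i\le j$, errs in $q$ of the $K_j$ bad rounds. Its final weight is at most the final total, so
\[
e^{-q\eta/(1-\eta)}\ \le\ (1-\eta)^q\ \le\ j\,e^{-\eta\epsilon K_j}\ \le\ e^{-\eta(1-\eta)\epsilon K_j}.
\]
The first inequality is $1+u\le e^u$ at $u=\eta/(1-\eta)$, and the last uses $\ln j\le\eta^2\epsilon K_j$. Thus $q\ge\gamma K_j$. Sum over $i\in L$ and average over the $K_j$ rounds.
\end{proof}

\begin{lemma}\label{lem:cut}
Algorithm~\ref{alg:phases} starts at most $2c^{\kappa}$ phases.
\end{lemma}
\begin{proof}
Suppose $J$ phases have started. For $A\subseteq\{1,\dots,J\}$ write $\cH_A=\{h_i:i\in A\}$. Let $N_0=0$ and $N_{n+1}=cN_n+1$. We prove by induction on $n$:
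\begin{quote}
If $|A|>N_n$, then $\Lit(\cH_A)\ge n$, and there is a chain of length $n$ whose hypotheses lie in $\cH_A$ and whose examples were stored before phase $\max A$.
\end{quote}
For $n=0$ this holds because $A$ is nonempty. Now let $|A|>N_{n+1}$. Cut $A$ into the set $R$ of its $\lfloor N_n\rfloor+1$ largest elements and the remainder $L$. Then
\[
|R|>N_n,\qquad |L|>N_{n+1}-N_n-1=N_n/\gamma .
\]
Phase $\max L$ is complete, since a later one has started. By Lemma~\ref{lem:weights}, it stored an example $(x,y)$ for which $W=\{i\in L:h_i(x)\ne y\}$ has size at least $\gamma|L|>N_n$. So the induction hypothesis applies to both $W$ and $R$.

Every member of $\cH_W$ errs on $(x,y)$. Every member of $\cH_R$ is correct on it, having been requested after it was stored. By~\eqref{eq:lit}, $\Lit(\cH_A)\ge n+1$.

Next, append $(x,y)$ and $h_{\max A}$ to the chain for $W$. Condition (a) still holds because all the examples were stored before phase $\max A$. Condition (b) still holds because all of $\cH_W$ errs on $(x,y)$. This completes the induction.

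If $J>N_{\kappa+1}$, we get both $d\ge\kappa+1$ and, by Lemma~\ref{lem:chain}, $2m\ge\kappa+1$. This contradicts the definition of $\kappa$. Hence $J\le N_{\kappa+1}=1+c+\dots+c^\kappa\le2c^\kappa$, as $c\ge2$.
\end{proof}

It remains to choose the parameters. A run with $J$ phases makes $J$ calls to $\Cons$ and has at most $JK_J$ bad rounds.

\paragraph{The proper learner: proof of Theorem~\ref{thm:main}(ii).}
Take $\eta=1/6$ and $\epsilon=3T^{-1/(k+2)}$. If $\epsilon\ge1$, play $\Cons(\emptyset)$ throughout, and lose at most $T\le\epsilon T=3T^{(k+1)/(k+2)}$. Otherwise run Algorithm~\ref{alg:phases}. Here $c=1+\frac{36}{25\epsilon}\le\frac3\epsilon=T^{1/(k+2)}$, so $J\le2T^{k/(k+2)}$ by Lemma~\ref{lem:cut}. A bad round costs at most $1$ and any other round at most $\epsilon$. The regret is therefore at most
\[
\epsilon T+JK_J\ \le\ 3T^{\frac{k+1}{k+2}}+2T^{\frac{k}{k+2}}\Big(1+12\,T^{\frac1{k+2}}\ln(2T+1)\Big)
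\ =\ O\Big(T^{\frac{k+1}{k+2}}\log(2T)\Big).
\]
The number $J$ of calls obeys the same bound. \qed

\paragraph{The improper learner: proof of Theorem~\ref{thm:main}(i).}
In the improper variant of Algorithm~\ref{alg:phases}, the bad rounds are the mistakes and $c=1+2/(1-\eta)^2$. By Lemma~\ref{lem:cut}, the number of mistakes is at most
\begin{equation}\label{eq:mistakes}
2c^d\,\big\lceil 2\eta^{-2}\ln(2c^d+1)\big\rceil .
\end{equation}
For $\eta=1/6$ we have $c=3.88$, and this is $O((d+1)\,3.88^d)=O(4^d)$.

To get the smaller of this bound and the bound of Lemma~\ref{lem:tree}, let the two learners take turns. Only the active learner predicts and sees the example, and control passes to the other after each mistake. Each learner sees a realizable stream, so its own bound applies. Their mistake counts differ by at most one, so the total is $O(\min(4^m,4^d))$. Each learner calls $\Cons$ once at the start and at most once per mistake. \qed

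\paragraph{The base $3$: proof of Corollary~\ref{cor:three}.}
Since $c\to3$ as $\eta\to0$, we can fix $\eta$ with $c<C$, and then~\eqref{eq:mistakes} is $O_C(C^d)$. If $d$ is known, take $\eta=1/(d+2)$. Then $c^d\le3^d\big(1+\frac1{d+1}\big)^{2d}\le e^2\,3^d$, and~\eqref{eq:mistakes} is $O((d+1)^3\,3^d)$. \qed

\begin{remark}
Algorithm~\ref{alg:phases} alone also gives $4^m$ up to a polynomial factor, as in~\cite{AADDF}. If only the chain is wanted in Lemma~\ref{lem:cut}, take $R=\{\max A\}$, and the induction works with $1/\gamma$ in place of $c$. For $\epsilon=1/2$ and $\eta=1/(m+2)$ this gives $J\le2\gamma^{-2m}\le2e^4\,4^m$, and hence $O((m+1)^3\,4^m)$ mistakes. The tree removes the polynomial factor and the need to know $m$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AADDF}
A.~Assos, I.~Attias, Y.~Dagan, C.~Daskalakis and M.~Fishelson.
Online learning and solving infinite games with an ERM oracle.
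\emph{COLT}, 2023. Numbering follows the arXiv version of July 2023.

\bibitem{AHR25}
I.~Attias, S.~Hanneke and A.~Ramaswami.
Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning.
arXiv:2506.00135, 2025.

\bibitem{AHR26}
I.~Attias, S.~Hanneke and A.~Ramaswami.
Regret--oracle complexity tradeoffs in agnostic online learning.
arXiv:2605.07155, 2026.

\bibitem{BDR}
A.~Block, Y.~Dagan and A.~Rakhlin.
Majorizing measures, sequential complexities, and online learning.
\emph{COLT}, 2021.

\bibitem{ES}
P.~Erd\H{o}s and G.~Szekeres.
A combinatorial problem in geometry.
\emph{Compositio Mathematica} 2:463--470, 1935.

\bibitem{FPST}
G.~Fabia\'nski, M.~Pilipczuk, S.~Siebertz and S.~Toru\'nczyk.
Progressive algorithms for domination and independence.
\emph{STACS}, 2019. arXiv:1811.06799.

\bibitem{HL}
P.~Hatami and C.~Lalov.
Littlestone dimension and its dual.
arXiv:2611.26721, 2026.

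\bibitem{KS}
A.~Kozachinskiy and T.~Steifer.
Simple online learning with consistent oracle.
\emph{COLT}, PMLR 247:3241--3256, 2024. arXiv:2308.08055.

\bibitem{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm.
\emph{Machine Learning} 2(4):285--318, 1988.

\bibitem{LW}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm.
\emph{Information and Computation} 108(2):212--261, 1994.

\bibitem{MS}
M.~Malliaris and S.~Shelah.
Regularity lemmas for stable graphs.
\emph{Transactions of the AMS} 366(3):1551--1585, 2014.

\bibitem{MT}
M.~Malliaris and C.~Terry.
On unavoidable induced subgraphs in large prime graphs.
arXiv:1511.02544, 2015.

\bibitem{PST}
M.~Pilipczuk, S.~Siebertz and S.~Toru\'nczyk.
On the number of types in sparse graphs.
arXiv:1705.09336, 2017.

\bibitem{RST}
A.~Rakhlin, K.~Sridharan and A.~Tewari.
Online learning: random averages, combinatorial parameters, and learnability.
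\emph{NeurIPS}, 2010.

\end{thebibliography}
\end{document}
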